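# The Exact SINR Price of CQI-Based Probing in CSMA Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSMA-based schedulers are utility optimal when an oracle tells each link whether its transmission fits into a feasible schedule. For heterogeneous LTE networks, Andrews and Zhang proposed to replace the oracle by a probe. A link computes a power from its Channel Quality Indication (CQI) and withdraws if that power puts another link into outage. We ask how much of the feasibility region such probes can reach. We assume fixed but arbitrary gains and per-carrier power caps. A link's power is a deterministic function of the power it needs when it starts, and is held until it stops.

We show that for the best such rule the worst-case loss is exactly a factor of 3 in SINR (4.77 dB). If each link starts at three times the power it needs, then every schedule that is feasible with tripled SINR targets can be assembled by successful probes and stops. With any fixed extra slack, $O(n^2)$ moves suffice for $n$ links. Without stops the exact factor is 4. We also show that probing can destroy utility optimality. A one-bit signal heard across the carrier restores it, relative to the schedules that are feasible with tripled targets.

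## I. Introduction

A wireless scheduler must decide which links may transmit together. When powers are adjustable, a set of transmissions is feasible if some joint choice of powers gives each receiver the signal-to-interference-plus-noise ratio (SINR) that it needs. In a random access network nobody makes this joint choice. Links arrive one at a time, and each picks its power without knowing who will come next.

Andrews and Zhang [1] gave a CSMA-based algorithm, MMUO, for networks with multiple carriers and rates. They proved it utility optimal given an oracle for feasibility, and suggested several ways to realize the oracle in LTE. In their Method 3, a basestation derives a power from the CQI, transmits briefly at that power, and gives up if it causes an outage. They also introduced a *safety margin* for active links, whose threshold they left as a parameter.

The probe and the oracle answer different questions. The oracle asks whether suitable powers exist, whereas the probe asks whether the powers already chosen are suitable. If each link uses exactly the power it needs and all cross gains are positive, then no two links ever share a carrier. A margin leaves room for later arrivals, but those arrivals use the margin too and so cause more interference. It is not obvious that any margin keeps the loss bounded as the network grows.

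Our main result determines this loss exactly, for rules that compute the power deterministically from the current requirement and then hold it. The best margin is 3. With it, every schedule that remains feasible when its SINR targets are tripled can be reached, for any number of links and any gains. No rule in the class achieves a smaller factor. The lower bound comes from two links, so larger networks are no worse than a pair. For rates given by $\log_2(1+\mathrm{SINR})$, a factor of 3 costs each transmission at most $\log_2 3<1.6$ bits/sec/Hz.

The closest earlier guarantees need more assumptions. Active link protection [3], [4] has newcomers raise their power gradually while the active links keep adjusting theirs. Kesselheim [6] sets each power once, but assumes path loss in a metric space and obtains constants that depend on the path-loss exponent.

The paper is organized in the following way.

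- Section II defines the model and the *price* of a power rule.
- Sections III–IV give an admission algorithm and prove that the optimal price is 3. If transmissions may not stop, the optimal price is 4 and the best margin is 2.
- Section V returns to utility maximization. We show that MMUO with probing can starve a link even when all links could be active together, and we repair this with a one-bit lock.
- Section VI works through a small example.
- Section VII discusses earlier work.

## II. Model

As in [1], there is a set $\mathcal L$ of $L$ links, a set $\mathcal C$ of carriers and a finite set $\mathcal R$ of positive rates. A *schedule* on a carrier assigns rates to some of the links, with at most one link per basestation. Gains are constant and CQI reports are exact. Each link has a power cap on each carrier, which we normalize to 1. No power budget is shared between carriers.

If rate $r$ requires SINR $\beta_r$, then a link needs power $\beta_r/\mathrm{CQI}$ to use that rate. Here the CQI is the direct gain divided by noise plus interference. Fix a carrier and a schedule, and number its links $1,\dots,n$. When the powers are $p$, link $i$ needs power

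$$D_i(p)=\eta_i+\sum_j G_{ij}p_j ,$$

where $\eta_i>0$ and $G$ is nonnegative with zero diagonal. We call $D_i(p)$ the *demand* of $i$, and $(\eta,G)$ an *instance*. Every such pair arises from a network with a single rate and a separate basestation for each link.

Link $i$ is *active* if $p_i>0$ and *idle* otherwise. It is *in outage* if $0<p_i<D_i(p)$. A *power rule* is a function $\varphi$ on $(0,\infty)$ with $\varphi(t)\ge t$, common to all links. There are two *legal moves*.

- **Stop.** An active link sets its power to 0.
- **Start.** An idle link $i$ sets its power to $\varphi(D_i(p))$, provided that this is at most 1 and leaves no link in outage.

A start is a successful probe. Probes are instantaneous, and other links do not change power during them. A link can adjust its power by a stop followed by a legal start. The rule with *margin* $\upsilon$ is $\varphi(t)=\upsilon t$. (The margin in [1] is a ratio of rates. We measure it as a ratio of powers.)

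An instance is *reachable* if some sequence of legal moves leads from $p=0$ to a state in which all $n$ links are active. It is *$\Gamma$-feasible* if there is a $y\in[0,1]^n$ with $y\ge\Gamma D(y)$, where vector inequalities are componentwise. Thus an exact oracle accepts the 1-feasible schedules. We define

$$\mathrm{price}(\varphi)=\inf\{\Gamma\ge1:\ \text{every $\Gamma$-feasible instance is reachable under }\varphi\}.$$

The *one-pass price* is defined in the same way with stops forbidden.

## III. An Admission Algorithm

Fix a margin $\upsilon>1$ and write

$$T(p)=\upsilon D(p)=\upsilon\eta+Ap,\qquad A=\upsilon G .$$

Link $i$ starts at power $T_i(p)$, and an active link is in outage exactly when $T_i(p)>\upsilon p_i$.

The algorithm YIELD assembles a given schedule. Links that would be harmed by a newcomer stop first. The newcomer then measures its demand again and starts.

**Algorithm 1: YIELD.** Begin with $p=0$ and repeat the following round.

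1. Choose a link $j$ uniformly at random. If $p_j\ge T_j(p)$, end the round.
2. Let $p'$ be $p$ with $p_j$ replaced by $T_j(p)$. Let $H$ be the set of links that would be in outage under $p'$.
3. Stop every link in $H$, and stop $j$ if it is active.
4. Start $j$. Call the resulting state $p''$.

The state $p'$ corresponds to a probe and is never adopted. A round may stop many links in order to start one, and $j$ may finish with less power than it had before. Neither the number of active links nor the power vector is monotone, so we need another measure of progress.

## IV. Analysis

### A. Feasibility with Unrestricted Power Control

Let $\rho(\cdot)$ denote the spectral radius. We use the following standard facts.

**Lemma 1** (see [2], [3]). *If an instance is $\Gamma$-feasible then $\rho(G)<1/\Gamma$. If $\rho(G)<1/\Gamma$, then $p=\Gamma D(p)$ has the unique solution $\sum_{k\ge0}(\Gamma G)^k\,\Gamma\eta$, which lies below every $y\ge 0$ with $y\ge\Gamma D(y)$. In that case the instance is $\Gamma$-feasible whenever $\eta$ is small enough.*

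For a $\upsilon$-feasible instance we write $p^*$ for the solution of $p=T(p)$. It satisfies $0<p_i^*\le1$ for all $i$.

### B. The Optimal Price

**Theorem 2.** *For $\upsilon>1$, let $\theta_\upsilon$ be the positive root of $1+\theta+\theta^2=\upsilon$, and let $\bar\theta=\min(1,\theta_\upsilon)$.*

*(a) Suppose that an instance is $\upsilon$-feasible and that $\upsilon\rho(G)\le\bar\theta-2\varepsilon$ for some $\varepsilon>0$. Then YIELD makes only legal moves, and after $k$ rounds*

$$\mathbb E\Big[\max_i\,(1-p_i/p_i^*)\Big]\le n^2(2/\varepsilon)^{n+1}\exp\!\Big(-\frac{\varepsilon^2k}{2n}\Big).\tag{1}$$

*In particular, the instance is reachable in $O(n^2\varepsilon^{-2}\log(1/\varepsilon))$ moves.*

*(b) The price of margin $\upsilon$ is $\upsilon/\bar\theta$, and every $(\upsilon/\bar\theta)$-feasible instance is reachable with that margin. In particular, margin 3 reaches every 3-feasible instance.*

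*(c) Every power rule has price at least 3.*

Since $\upsilon/\theta_\upsilon=\theta_\upsilon+1+1/\theta_\upsilon$, every margin other than 3 has price strictly above 3.

*Proof.* The proof has four steps. We first choose weights for the links. We then use them to build a potential that no round decreases, and show that it converges geometrically. The last step gives the lower bounds.

*Step 1: legality and weights.* The map $T$ is monotone and fixes $p^*$. Hence every state, including $p'$, lies below $p^*$, and the caps are respected. Since $p''\le p'$, the links other than $j$ that remain active are not in outage under $p''$. Link $j$ is not in outage either, because $p''_j=T_j(p'')$. All moves are therefore legal.

For Steps 1–3, measure the power of link $i$ in units of $p_i^*$. This replaces $A$ by a similar matrix and changes none of the algorithm's decisions. Now $p^*=\mathbf 1$, the rows of $A$ sum to less than 1, and every $p_i$ and $T_i(p)$ lies in $[0,1]$.

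Put $\theta=\bar\theta-\varepsilon$ and $\alpha=1-\varepsilon/2$. Then $\rho(A)+\varepsilon\le\theta\le1-\varepsilon$. Since $\upsilon\ge1+\bar\theta+\theta^2$ and $\bar\theta\le1$,

$$\alpha(\upsilon-\theta^2)\ge(1-\varepsilon/2)(1+\bar\theta)\ge1+\theta.\tag{2}$$

Define weights by

$$w^{\mathsf T}=\mathbf 1^{\mathsf T}\sum_{k\ge0}(A/\theta)^k=\theta\,\mathbf 1^{\mathsf T}(\theta I-A)^{-1}.$$

The series shows that

$$w\ge\mathbf 1,\qquad w^{\mathsf T}A\le\theta w^{\mathsf T}.\tag{3}$$

Each row of $\theta I-A$ has $\ell_1$-norm at most 2, so each cofactor is at most $2^{n-1}$ in absolute value. Each eigenvalue of this matrix has modulus at least $\varepsilon$. By Cramer's rule,

$$W:=\sum_i w_i\le n^2(2/\varepsilon)^n.\tag{4}$$

*Step 2: the potential.* We credit an active link with its power, and an idle link with a fraction $\alpha$ of the power at which it would start:

$$\Psi(p)=\sum_{i\text{ active}}w_ip_i+\alpha\sum_{i\text{ idle}}w_iT_i(p).$$

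**Lemma 3.** *A round that chooses $j$ in state $p$ increases $\Psi$ by at least $\frac\varepsilon2\,w_j\max(0,\,T_j(p)-p_j)$.*

To prove the lemma we may assume that $T_j(p)>p_j$. In passing from $p$ to $p'$, the term of $j$ grows by $(1-\alpha)w_jT_j(p)$ if $j$ was idle, and by $w_j(T_j(p)-p_j)$ otherwise. No other term decreases. It remains to show that $\Psi(p'')\ge\Psi(p')$.

Let $h$ equal $p$ on $H$ and 0 elsewhere, and note that $j\notin H$. Stopping $H$ lowers the starting power of $j$ by $s=(Ah)_j$. Consequently

$$T_i(p'')=T_i(p')-(Ah)_i-A_{ij}s\qquad\text{for all } i.$$

If $Z$ is the set of links that are idle under $p''$, then

$$\begin{aligned}\Psi(p'')-\Psi(p')={}&\alpha\sum_{i\in H}w_iT_i(p')-w^{\mathsf T}h\\&-\Big(w_js+\alpha\sum_{i\in Z}w_i(Ah)_i\Big)-\alpha s\sum_{i\in Z}w_iA_{ij}.\end{aligned}$$

Every link of $H$ is in outage under $p'$, so the first term is at least $\alpha\upsilon\,w^{\mathsf T}h$. Since $j\notin Z$, the expression in parentheses is at most $w^{\mathsf T}Ah\le\theta\,w^{\mathsf T}h$. Applying (3) twice gives

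$$\alpha s\sum_{i\in Z}w_iA_{ij}\le\alpha\theta\,w_js\le\alpha\theta^2\,w^{\mathsf T}h .$$

Therefore

$$\Psi(p'')-\Psi(p')\ge(\alpha\upsilon-1-\theta-\alpha\theta^2)\,w^{\mathsf T}h,$$

which is nonnegative by (2). This proves the lemma.

*Step 3: convergence.* Let $z=\mathbf 1-p\ge0$ and $\Delta=W-\Psi(p)$. An active link contributes $w_iz_i$ to $\Delta$. An idle link has $z_i=1$ and contributes between $\varepsilon w_i/2$ and $w_i$. Hence

$$\tfrac\varepsilon2\,w^{\mathsf T}z\le\Delta\le w^{\mathsf T}z.\tag{5}$$

Since $T(p)-p=(I-A)z$, it follows from (3) and (5) that

$$w^{\mathsf T}(T(p)-p)\ge(1-\theta)\,w^{\mathsf T}z\ge\varepsilon\Delta .$$

By Lemma 3, a round reduces $\Delta$ by at least $\varepsilon^2\Delta/(2n)$ in conditional expectation. Initially $\Delta\le W$, and at all times $\max_iz_i\le2\Delta/\varepsilon$. Together with (4) this gives (1).

The right side of (1) is below 1 for some $k=O(n^2\varepsilon^{-2}\log(1/\varepsilon))$. Some outcome of $k$ rounds then has every link active. That outcome uses at most $k$ starts, and hence at most $k$ stops. This proves (a).

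A $(\upsilon/\bar\theta)$-feasible instance is $\upsilon$-feasible, and by Lemma 1 it has $\upsilon\rho(G)<\bar\theta$. Part (a) therefore applies to it, which gives the upper bound in (b).

*Step 4: lower bounds.* Let $\varphi$ be any power rule and put $\upsilon=\liminf_{t\to0}\varphi(t)/t\in[1,\infty]$. For a margin rule this is its margin.

Suppose first that $\upsilon=\infty$, and fix $\Gamma\ge1$. Take two links with

$$\eta_1=\frac1{2\Gamma},\qquad\eta_2=\tau,\qquad G_{12}=\frac1{2\Gamma^2\tau},\qquad G_{21}=0 .$$

For small $\tau$, the vector $(1,\Gamma\tau)$ shows that the instance is $\Gamma$-feasible. However, link 2 always uses power $\varphi(\tau)>2\Gamma^2\tau$, which raises the demand of link 1 above its cap. The price is therefore infinite.

Now suppose that $\upsilon<\infty$. Let $\tau\to0$ along a sequence that attains the lower limit. For every fixed $x>0$,

$$\varphi(\tau)=(\upsilon+o(1))\tau,\qquad\inf_{t\ge x\tau}\varphi(t)\ge(\upsilon x-o(1))\tau.\tag{6}$$

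The second bound uses the definition of $\upsilon$ for small $t$, and $\varphi(t)\ge t$ for the remaining $t$.

Take two links with $\eta_1=\eta_2=\tau$ and $G_{12}=G_{21}=\theta/\upsilon$, where $\theta>\theta_\upsilon$ and we set $\theta_1=0$. Consider the first move after which both are active. The earlier link started alone, so its power is $\varphi(\tau)$. By (6) the later link starts at power at least $(\upsilon(1+\theta)-o(1))\tau$. The demand of the earlier link becomes at least

$$(1+\theta+\theta^2-o(1))\,\tau ,$$

which exceeds $\varphi(\tau)$ for small $\tau$. The move is not legal, so the instance is unreachable.

By Lemma 1, for any $\Gamma<\upsilon/\theta$ this instance is $\Gamma$-feasible once $\tau$ is small. Letting $\theta\downarrow\theta_\upsilon$ shows that the price is infinite if $\upsilon=1$, and that otherwise

$$\mathrm{price}(\varphi)\ge\upsilon/\theta_\upsilon=\theta_\upsilon+1+1/\theta_\upsilon\ge3 .$$

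This proves (c). Finally, if $\Gamma<\upsilon$, a single link with $\eta_1=1/\Gamma$ is $\Gamma$-feasible but cannot start with margin $\upsilon$. The price of that margin is thus also at least $\upsilon$, which completes (b). ∎

### C. Admission Without Stops

YIELD interrupts links that belong to the schedule it is building. The next theorem shows that such interruptions are necessary, and gives the exact cost of forbidding them.

**Theorem 4.** *The one-pass price of margin $\upsilon>1$ is $\upsilon^2/(\upsilon-1)$. With margin 2, every 4-feasible instance is reachable by $n$ starts. Every power rule has one-pass price at least 4.*

*Proof.* Let $\Gamma=\upsilon^2/(\upsilon-1)$, and let $y\in[0,1]^n$ satisfy $y\ge\Gamma D(y)$. With $\theta=1-1/\upsilon$ we have $Ay\le\theta y$ and $T(y)\le y$.

We order the links greedily, in the manner of Dijkstra's algorithm. Ignoring outage for the moment, always start the idle link with the largest current value of $T_i/y_i$. Let $p$ be the final state. Then $p\le y$, so the caps are respected.

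Fix a link $i$ and put $x=p_i/y_i$. Let $J$ consist of $i$ and the links that start after it, and let $M=\max_{k\in J}p_k/y_k$. Just before $i$ starts, every $k\in J$ has $T_k\le xy_k$. The powers added from then on are at most $My$. Hence

$$p_k\le T_k(p)\le(x+\theta M)\,y_k\qquad\text{for all }k\in J .$$

This gives $M\le x/(1-\theta)=\upsilon x$, and therefore

$$T_i(p)\le(1+\theta\upsilon)\,xy_i=\upsilon p_i .$$

No link is in outage at the end. Demands only increase along the way, so all the starts were legal.

For the lower bound, define $\upsilon$ from $\varphi$ as in Step 4 above, where the case $\upsilon=\infty$ was already settled. Choose numbers $d>a>(\upsilon-1)/\upsilon^2$. Since $1+a\upsilon^2>\upsilon$, there is an $x>\upsilon$ with $1+a\upsilon x>x$.

Arrange $n$ links in a ring, each hearing only its predecessor:

$$\eta_i=\tau,\qquad G_{i+1,i}=a\quad(i<n),\qquad G_{1n}=d^n/a^{n-1}.$$

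Then $\rho(G)=d$. Fix $n\ge2$ large enough that $G_{1n}\ge x$, and take $\tau$ small along the sequence in (6).

Suppose that $n$ legal starts activate all the links, and let $D_i$ be the final demands. If $D_i\ge x\tau$, then link $i$ started after its predecessor, since otherwise its power would be $\varphi(\tau)<x\tau$. Its power is thus $\varphi(D_i)$. For $i<n$, (6) then gives

$$D_{i+1}\ge(1+a\upsilon x-o(1))\tau\ge x\tau .$$

But $D_1\ge G_{1n}\tau\ge x\tau$. By induction every link of the ring started after its predecessor, which is impossible.

By Lemma 1 the one-pass price is at least $1/d$. Letting $d\downarrow(\upsilon-1)/\upsilon^2$ shows that it is at least $\upsilon^2/(\upsilon-1)\ge4$, and infinite if $\upsilon=1$. ∎

## V. Implementation in a CSMA Scheduler

A scheduler is not handed a target schedule. It has to find good schedules by random access and spend the right fraction of time in each. MMUO [1] does this with virtual queues $q_\ell$. Time is divided into frames of equal length, and after frame $f$,

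$$q_\ell[f+1]=\Big[q_\ell[f]+b[f]\big(U'^{-1}(q_\ell[f]/V)-S_\ell[f]\big)\Big]_{q_{\min}}^{q_{\max}}.\tag{7}$$

Here $U$ is the utility function, $V>0$ is an accuracy parameter, and $b[f]$ is a step size. The quantity $S_\ell[f]$ is the average service rate during the frame, and the brackets denote clipping.

An idle link attempts rate $r$ with Poisson intensity $\lambda$, and a transmission lasts for an exponential time of mean $\mu$, where $\lambda\mu=\exp(rq_\ell)$. Let $\gamma(q)$ be the stationary throughput vector when $q$ is held fixed. We call $q$ an *equilibrium* if

$$q_\ell=VU'(\gamma_\ell(q))\qquad\text{for all }\ell.\tag{8}$$

With an exact oracle, the equilibrium has utility within $O(1/V)$ of the optimum [1].

### A. MMUO with Probing

The proof in [1] uses reversibility. Probing breaks it, because a link that stops may be unable to start again. The consequences can be severe even when the best schedule is reachable.

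**Theorem 5.** *For every margin $\upsilon\ge1$ and every integer $K\ge1$, there is a network with one carrier, $\mathcal R=\{1\}$ and links $0,\dots,K$ with the following properties. The schedule containing all links is reachable without stops. However, if MMUO uses probing with $U=\log$ and $\mu=1$, then for all sufficiently large $V$ every equilibrium has $\gamma_0\le5/K$.*

*Proof.* Let $\eta_\ell=\tau$ for all $\ell$, where $\upsilon(1+\upsilon)\tau\le1$. Let $G_{i0}=1$ for $i\ge1$, and let all other entries be 0. Starting link 0 first and then the others is legal.

Call an active link $i\ge1$ *high* if it started while link 0 was active, and *low* otherwise. Link 0 can start exactly when there is no low link. Links $1,\dots,K$ are never blocked, so they switch on and off independently. At an equilibrium $\lambda_\ell=\exp(V/\gamma_\ell)\ge e^V$. Hence these $K$ links are all idle with probability at most $e^{-KV}$.

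Let $E$ be the set of states in which link 0 is active or some link is high. The process enters $E$ only when link 0 starts with all links idle. It therefore does so with stationary intensity at most $\lambda_0e^{-KV}$.

We next bound the length of a visit to $E$. Give each link independent Poisson clocks for attempts and for stops, and put $\delta=1/\lambda_0\le1$. Consider the following event.

- The attempt clock of link 0 is silent in $[0,3\delta]$, and its stop clock rings in $[0,\delta]$.
- The stop clock of link 1 rings in $(\delta,2\delta]$ and is silent in $(2\delta,3\delta+1]$. Its attempt clock rings in $(2\delta,3\delta]$.
- The stop clock of every other link rings in $(3\delta,3\delta+1]$.

This event has probability at least $c_K\delta^3$, where $c_K>0$ depends only on $K$. Whatever the initial state, link 1 is then low throughout $[3\delta,3\delta+1]$, so link 0 stays idle and all high links disappear. Thus the process has left $E$ by time 4.

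The mean length of a visit is at most $4\lambda_0^3/c_K$, and so

$$\gamma_0\le\Pr(E)\le(4/c_K)\exp(4V/\gamma_0-KV).$$

If $\gamma_0>5/K$, the right side is less than $(4/c_K)e^{-KV/5}$. This is a contradiction for large $V$. ∎

### B. A One-Bit Lock

We remove the need for reversibility by separating two tasks. Starts and stops run at fixed intensities and serve only to explore. The virtual queues control how long the exploration pauses in each schedule.

*Locked MMUO* uses the update (7) and the following rules on each carrier, beginning with all links idle.

1. An idle link attempts each rate with intensity 1. The attempt succeeds if its basestation is free on the carrier and the start is legal with margin 3. An active link stops with intensity 1.
2. A transmission of link $\ell$ at rate $r$ begins *unlocked*. It locks with intensity $\exp(rq_\ell)-1$ and unlocks with intensity 1. It carries data in either case.
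3. While any transmission on the carrier is locked, all attempts and stops on that carrier are suspended.

Rule 3 needs one bit, such as a busy tone, that every link on the carrier can hear. No gains or queue sizes are exchanged.

Consider the process given by rule 1 alone. Its state records the rates and powers in use, and it has countably many states. From each of them it becomes empty within unit time with probability bounded away from 0. It therefore has a unique stationary law $\sigma_c$, which is positive on every state that can be reached. Let $\sigma_c(m)$ be the total probability of the states with schedule $m$, and let $r_m$ be the vector of link rates in $m$.

**Lemma 6.** *For fixed $q>0$, the stationary probability of schedule $m$ on carrier $c$ under Locked MMUO satisfies*

$$\pi_c^q(m)\ \propto\ \sigma_c(m)\exp(q^{\mathsf T}r_m).\tag{9}$$

*If $m$ is reachable in $k$ moves, then*

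$$\log\frac1{\sigma_c(m)}\le L\log(1+|\mathcal R|)+k\log(L|\mathcal R|).\tag{10}$$

*Proof.* To a state $s$ with schedule $m$ and set of locked links $B$, assign the weight

$$\sigma_c(s)\prod_{\ell\in B}\big(\exp(r_{m,\ell}\,q_\ell)-1\big).$$

Locking and unlocking satisfy detailed balance for these weights. Starts and stops occur only between states with $B=\emptyset$, where they satisfy global balance by the definition of $\sigma_c$. The weights are therefore stationary. Summing over $B$, and over the states with schedule $m$, gives (9).

Let $a_j$ be the probability under $\sigma_c$ that exactly $j$ links are active. Balance between levels $j$ and $j+1$ gives $(j+1)a_{j+1}\le|\mathcal R|(L-j)a_j$. Hence $a_0\ge(1+|\mathcal R|)^{-L}$. Under rule 1 every state is left with intensity at most $L|\mathcal R|$. If a legal move leads from $s$ to $s'$, balance at $s'$ therefore gives $\sigma_c(s')\ge\sigma_c(s)/(L|\mathcal R|)$. Applying this $k$ times proves (10). ∎

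Let $\mathrm{OPT}(\Gamma)$ be the largest value of $\sum_\ell U(\gamma_\ell)$ that can be obtained by time-sharing $\Gamma$-feasible schedules on each carrier, where $\gamma_\ell$ is the throughput summed over carriers.

**Theorem 7.** *Let $0<\varepsilon\le1$, and suppose that every link belongs to some $(3+\varepsilon)$-feasible schedule. Under assumptions (A1)–(A3) below, the long-run throughputs of Locked MMUO converge almost surely to a vector $\gamma^*$ with*

$$\sum_\ell U(\gamma_\ell^*)\ge\mathrm{OPT}(3+\varepsilon)-O\!\left(\frac{|\mathcal C|\,L^2\log(2L|\mathcal R|)\log(2/\varepsilon)}{\varepsilon^2\,V}\right),$$

*where the implied constant is absolute. Moreover $\sum_\ell U(\gamma_\ell^*)\ge\mathrm{OPT}(3)-C/V$, where $C$ depends only on the network.*

The first two assumptions parallel those of [1].

- **(A1)** The steps $b[f]$ are positive and nonincreasing, with $\sum_f b[f]=\infty$ and $\sum_f b[f]^2<\infty$.
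- **(A2)** The equilibrium $q^*$ of Locked MMUO, constructed below, satisfies $0<q_{\min}\le q^*_\ell\le q_{\max}<\infty$ for all $\ell$. The initial queues lie in the same range.
- **(A3)** $U$ is twice continuously differentiable on $(0,\infty)$, with $U''<0$, and $U'$ maps $(0,\infty)$ onto itself. An example is $U=\log$.

*Proof.* We first identify the limit and bound its utility, and then prove convergence. For distributions $\pi_c$ on the supports of the $\sigma_c$, put $\gamma=\sum_{c,m}\pi_c(m)r_m$ and consider the problem

$$\max\quad V\sum_\ell U(\gamma_\ell)-\sum_{c,m}\pi_c(m)\log\frac{\pi_c(m)}{\sigma_c(m)}.\tag{11}$$

With $U(0)$ defined as a limit, the objective is upper semicontinuous, strictly concave where finite, and finite at $\pi=\sigma$. It has a unique maximizer, whose throughput we call $\gamma^*$. The maximizer has full support because $-x\log x$ has infinite slope at 0. The first-order conditions then say that it equals $\pi^{q^*}$ in (9), where $q_\ell^*=VU'(\gamma_\ell^*)$. Thus $q^*$ satisfies (8).

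By Theorem 2, every 3-feasible schedule on $c$ is in the support of $\sigma_c$. For $\Gamma\ge3$ we may therefore compare the maximizer of (11) with a solution that attains $\mathrm{OPT}(\Gamma)$. Relative entropy is nonnegative, so

$$\sum_\ell U(\gamma^*_\ell)\ge\mathrm{OPT}(\Gamma)-\frac1V\sum_c\ \max_{m\ \Gamma\text{-feasible on }c}\ \log\frac1{\sigma_c(m)}.$$

For $\Gamma=3$ this is the second bound of the theorem. A $(3+\varepsilon)$-feasible schedule has $3\rho(G)\le1-\varepsilon/4$. By Theorem 2(a), applied with $\varepsilon/8$, it is reachable in $O(L^2\varepsilon^{-2}\log(2/\varepsilon))$ moves. The first bound now follows from (10).

Since the state space may be infinite, we prove convergence directly, by the Poisson equation method [12]. Let $h(q)=U'^{-1}(q/V)-\gamma(q)$, with $U'^{-1}$ applied componentwise. By (9), $\gamma(q)$ is the gradient of the convex function $\sum_c\log\sum_m\sigma_c(m)\exp(q^{\mathsf T}r_m)$. With (A3), this gives an $a>0$ such that

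$$\langle q-q^*,h(q)\rangle\le-a\|q-q^*\|^2\qquad\text{on }[q_{\min},q_{\max}]^L.\tag{12}$$

Let $P_q$ be the transition kernel of the whole system over one frame. Let $g_q(s)$ be the expected service vector in a frame that begins in state $s$. All intensities are bounded and Lipschitz in $q$ on the box. Hence $P_q$ and $g_q$ are bounded and Lipschitz in $q$, in the operator norm and the supremum norm respectively.

There is a $\delta>0$ such that $P_q(s,\emptyset)\ge\delta$ for all $s$ and all $q$ in the box. Subtract $\delta$ from each of these entries to obtain a kernel $Q_q$ of norm $1-\delta$. Then $u_q=\sum_{k\ge0}Q_q^kg_q$ is also bounded and Lipschitz in $q$. It satisfies $u_q-P_qu_q=g_q-\delta u_q(\emptyset)$. Averaging over the stationary law identifies the constant, and we obtain

$$u_q-P_qu_q=g_q-\gamma(q).\tag{13}$$

Let $s_f$ be the state at the beginning of frame $f$. Put $x_f=q[f]-q^*$ and

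$$X_f=\|x_f\|^2-2b[f]\,\langle x_f,u_{q[f]}(s_f)\rangle .$$

By (A2), clipping does not increase the distance to $q^*$. Expanding (7) and using (12) and (13) gives

$$\mathbb E_f\Big[\|x_{f+1}\|^2-2b[f]\,\langle x_f,u_{q[f]}(s_{f+1})\rangle\Big]\le X_f-2a\,b[f]\,\|x_f\|^2+O(b[f]^2),$$

where $\mathbb E_f$ conditions on the history up to the beginning of frame $f$. The expression in square brackets differs from $X_{f+1}$ by $O(b[f]^2+b[f]-b[f+1])$, which is summable.

Since $X_f$ is bounded, the supermartingale convergence theorem shows that almost surely $X_f$ converges and $\sum_f b[f]\|x_f\|^2<\infty$. As $X_f-\|x_f\|^2\to0$ and $\sum_fb[f]=\infty$, we conclude that $q[f]\to q^*$.

Finally, by (13), the vectors

$$S[f]-\gamma(q[f])-u_{q[f]}(s_f)+u_{q[f]}(s_{f+1})$$

are bounded martingale differences, so their averages tend to 0 almost surely. Over $N$ frames the $u$ terms telescope to $O(1+\sum_{f\le N}b[f])=o(N)$. The averages of $S[f]$ therefore converge to $\gamma(q^*)=\gamma^*$. ∎

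## VI. An Example

We illustrate the role of stops with a ring of four links and margin 3. Let

$$G_{21}=G_{32}=G_{43}=\tfrac14,\qquad G_{14}=\tfrac34,\qquad\eta_i=10^{-3}.$$

The instance is 3-feasible, with $\max_ip_i^*<0.37$. We quote powers in units of $10^{-3}$.

No order of four starts works. A link that starts before its predecessor has power 3. The final demand of link 1 is at least $3.25$, so it must start after link 4, with power above 9. That raises the demand of link 2 above $3.25$, and the same reasoning continues around the ring.

YIELD succeeds if it chooses the links in the order 4, 1, 2, 3, 4.

| Move | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
|---|---|---|---|---|
| start 4 | 0 | 0 | 0 | 3 |
| start 1 | 9.75 | 0 | 0 | 3 |
| start 2 | 9.75 | 10.31 | 0 | 3 |
| stop 4 | 9.75 | 10.31 | 0 | 0 |
| start 3 | 9.75 | 10.31 | 10.73 | 0 |
| start 4 | 9.75 | 10.31 | 10.73 | 11.05 |

Link 4 yields because link 3 would raise its demand to 3.68. When it returns, the demand of link 1 is 9.29, which is below 9.75. The brief first transmission of link 4 made link 1 choose a power that can withstand the second.

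## VII. Previous Work

*Power control with link protection.* Foschini and Miljanic [2] introduced the distributed iteration in which each link moves toward the power it currently needs. The iteration converges when the targets are feasible, but may cause outages on the way. Bambos, Chen and Pottie [3] protect active links with an SINR margin, and Stańczak, Kaliszan and Bambos [4] extend the analysis to general interference functions and power caps. Without caps any margin above 1 gives protection, because newcomers ramp up slowly while active links update in step. Sung and Wong [5] give a related fixed-step scheme. A probe instead arrives at full power against links that do not react, and Theorem 2 measures the cost of that difference.

*Setting each power once.* The closest result to Theorem 4 is due to Kesselheim [6], who also treats flexible rates and power caps in [7]. He processes links by decreasing length and gives each a constant multiple of the power needed against its predecessors. The idea of a single pass with a multiplicative margin therefore appears there. His feasibility proof uses the triangle inequality and a selection condition that depends on the path-loss exponent. Theorem 4 uses a different order, holds for arbitrary gains, and has the best possible constant. We are not aware of an earlier exact threshold for either of our two admission models.

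*CSMA-based algorithms.* Jiang and Walrand [8] showed that adaptive CSMA is throughput optimal, and Liu et al. [9] proved convergence of a utility-optimal version. MMUO [1] extends this to multiple carriers and rates. We take the update (7) and the entropy comparison from these papers. Theorem 5 concerns the probing heuristic and does not affect the oracle-based theorem of [1]. Slowing a chain by the exponential of the total weight is the "wait-and-hop" idea of Chen, Liew, Shao and Kai [10]. Our lock obtains this slowdown from one bit, for a chain that is not reversible. Chaporkar and Proutiere [11] obtain message-free optimal scheduling under SINR constraints, relative to schedules in which each transmitter is silent or at full power.

## VIII. Conclusion

We have determined what is lost when the feasibility oracle is replaced by CQI-based probes with deterministic powers that are held during a transmission. The best worst-case loss is a factor of 3 in SINR, attained by margin 3. Without stops it is a factor of 4, attained by margin 2. With a carrier-wide lock, a CSMA scheduler achieves at least the optimal utility over the 3-feasible schedules, up to an error that vanishes as $V$ grows.

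Our lower bounds do not cover randomized powers, gradual ramping, or starts that are allowed to cause outage. We have not bounded the convergence time of Locked MMUO. It remains open whether its utility guarantee can be obtained with signals that only neighboring links hear.
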